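# The Entanglement Cost of Scale-Free Classical Shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical circuits have been proposed for learning the Pauli operators on regions of every size $k$ at once, with squared shadow norm close to the limit $d^k$. We study how close a single-copy measurement can come when its snapshots have bond dimension $\chi\ge d$, for $N$ qudits of fixed prime dimension $d$. The figure of merit is the overhead: the largest ratio of the squared shadow norm to $d^k$, over the regions and all Pauli operators supported inside them. For the subtrees of a binary tree, with $\chi$ bounding the Schmidt rank of each subtree, the optimal overhead is $\Theta(\log N/\log\chi+\log^*N)$. Clifford tree circuits without ancillas attain it. With no limit on $\chi$, the optimum is $\log^*N+O(1)$, so no measurement stays within a constant factor of $d^k$ at all scales. For all intervals of a chain, with $\chi$ bounding the Schmidt rank at each cut, the optimal overhead is $N^{2-o(1)}$ if and only if $\chi=N^{o(1)}$.

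## I. Introduction

Classical shadow tomography [1] estimates many observables from one set of randomized measurements. The cost of an observable is its squared shadow norm, which depends on the measurement ensemble. For the Pauli operators inside a known region of $k$ qudits, the best worst-case cost is $d^k+1$, attained by a random Clifford measurement of that region.

Much work has aimed at a similar cost when the region is not known in advance. Shallow circuits reach about $kd^k$ once their depth is matched to $k$ [2]. Circuits built from Clifford blocks of logarithmic size reproduce many guarantees of global Clifford measurements [3,4]. Monitored circuits treat all sizes together when tuned to criticality [5,6]. Strings that act nontrivially on every site of a given block can be learned at a cost below $d^k$ [7–9], but this gain cannot extend to all operators in the block.

Zhang, Feng, Ippoliti and You [10] proposed hierarchical circuits as a way to treat all sizes without tuning. For strings that fill a subtree, their Haar-random tree circuit has cost $\beta^k$, with $\beta\approx2.1079$ for qubits. For arbitrary intervals, their holographic tensor networks have cost $d^k\,\mathrm{poly}(k)$ at leading order in large $d$. They compare these results with the single-region bound $d^k$. This leaves open what it costs to serve many scales together, and how much entanglement the measurement needs.

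Here we answer both questions for subtrees, up to constant factors. The exponential excess $(\beta/d)^k$ can be reduced to $O(\log N)$ by changing only the distribution of the gates, and no choice of gates does better. Wires of dimension $\chi$ divide this overhead by about $\log\chi$, down to a floor given by the iterated logarithm $\log^*N$. For arbitrary intervals, we show that a bond dimension growing as a power of $N$, as in a holographic network, is necessary and sufficient to improve polynomially on guessing the interval.

The main contribution is the lower bounds, which allow arbitrary non-Clifford snapshots. They use the correspondence between swap statistics and Pauli weights, familiar from quantum weight enumerators [11] and entanglement features [12,13]. Reference [9] used it to certify optimal measurements of small blocks. Our constructions build on the selective GHZ measurements of Faroß *et al.* [14], which already achieve cost $O(2^k)$ on one known block of qubits. We extend that block to higher bond dimension, compile it into a tree, and mix over scales.

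Section II sets up the problem. Section III treats subtrees, Sec. IV treats intervals, and Sec. V concludes. The lower bounds are derived in the appendices.

## II. Review of Pauli learning rates

We consider $N=2^n\ge4$ qudits of prime dimension $d$. Implicit constants depend only on $d$. The iterated logarithm $\log^*N$ is the number of applications of $\log_2$ needed to bring $N$ to a value at most 1.

Pauli operators are the products $X^xZ^z$ with $x,z\in\mathbb F_d^N$, with phases chosen to make them Hermitian when $d=2$. We write $P\subseteq A$ if $P$ is the identity outside $A$. It may also have identity factors inside $A$.

A *measurement scheme* is a probability distribution on pure states $\sigma$, the snapshots, with $\mathbb E\,\sigma=I/d^N$. On input $\rho$, it returns $\sigma$ with density $d^N\,\mathrm{Tr}(\rho\sigma)$ relative to this distribution. Every single-copy measurement is a coarse-graining of such a scheme. The Pauli learning rate and squared shadow norm are [10,13]

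$$
w(P)=\mathbb E\,|\mathrm{Tr}\,P\sigma|^2,\qquad \|P\|^2=1/w(P).\tag{1}
$$

Conjugating the scheme by a uniformly random Pauli operator changes neither $w$ nor any Schmidt rank. After this randomization, $\mathrm{Tr}(P\sigma)/w(P)$ is an unbiased estimator of $\mathrm{Tr}(P\rho)$ with second moment $1/w(P)$. Appendix A shows that our lower bounds also hold, up to a constant factor, for adaptive protocols with arbitrary estimators.

The *efficiency* of a scheme on a region $A$ is

$$
\eta(A)=d^{|A|}\min_{P\subseteq A}w(P)\le1 .\tag{2}
$$

The inequality follows from the single-region bound of Ref. [10], Appendix A. The *overhead* for a family of regions is $f=\max_A1/\eta(A)$. It is the smallest number with $\|P\|^2\le f\,d^{|A|}$ for every $A$ in the family and every $P\subseteq A$. We study two optimal overheads.

- For $f_{\rm tree}(N,\chi)$, the regions are the leaf sets of the subtrees of the complete binary tree. We optimize over schemes whose snapshots have Schmidt rank at most $\chi$ between each subtree and its complement.
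- For $f_{\rm int}(N,\chi)$, the regions are all intervals of the chain. We optimize over schemes whose snapshots have Schmidt rank at most $\chi$ at each of the $N-1$ cuts.

The first class contains every tree circuit with wires of dimension $\chi$, including circuits with correlated gates, local ancillas and feedforward. The second consists of matrix product state snapshots.

## III. Tree circuit

### A. Subspace construction

We first describe a measurement of one block of $L$ qudits. Let $q$ be the largest power of $d$ not exceeding $\chi$, and put $r=\min(L,\log_dq)$.

1. Draw a uniformly random $r$-dimensional subspace $V\subseteq\mathbb F_d^L$.
2. Apply an invertible linear map $|y\rangle\mapsto|Ty\rangle$ that sends $V$ onto the first $r$ coordinates.
3. Measure the last $L-r$ qudits in the computational basis, and the first $r$ in a uniformly random Clifford basis.

For $d=2$ and $r=1$, this is a minor variant of the uniform selective GHZ measurement [14]. Each snapshot is a superposition of at most $q$ computational basis states, so all its Schmidt ranks are at most $\chi$.

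The operator $X^xZ^z$ becomes diagonal on the last $L-r$ qudits exactly when $x\in V$. This has probability at least $(d^r-1)/(d^L-1)$. Its remaining factor is then measured with probability at least $1/(d^r+1)$. Hence every Pauli operator on the block satisfies

$$
d^Lw(P)\ \ge\ \frac{d^L}{d^L-1}\cdot\frac{d^r-1}{d^r+1}\ \ge\ \max\Big\{\frac13,\ e^{-3/q-d^{-L}}\Big\}.\tag{3}
$$

For the last step, the middle expression equals $1/(1+d^{-L})$ when $r=L$. Otherwise it exceeds $(q-1)/(q+1)\ge e^{-3/q}$. Learning rates multiply when disjoint blocks are measured independently.

If the block is a subtree, the measurement is a Clifford tree circuit. Let $V_B$ be the projection of $V$ onto the coordinates of a subtree $B$. Set $W_B=\mathbb F_d$ at each leaf. At a node $B$ with children $B_1,B_2$, choose a subspace with

$$
V_B\subseteq W_B\subseteq W_{B_1}\oplus W_{B_2},\qquad \dim W_B=\min(r,|B|).\tag{4}
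$$

This is possible because $V_B\subseteq V_{B_1}\oplus V_{B_2}$. The incoming wires carry coordinates on $W_{B_1}\oplus W_{B_2}$. The gate is a linear map that moves $W_B$ onto the outgoing wire, and the other qudits are measured. At the root of the block $W_B=V$, as required.

For $\chi=d$, each node is a two-qudit gate with one output measured, exactly as in Ref. [10]. Choose $L$ uniformly from $1,2,4,\dots,N$ and measure all subtrees of size $L$. By Eq. (3),

$$
\|P\|^2\le3(\log_2N+1)\,d^{|A|}\tag{5}
$$

for every subtree $A$ and every $P\subseteq A$. For 1024 qubits this overhead is 33, compared with $(\beta/2)^{1024}\sim10^{23}$ for independent Haar-random gates.

### B. Finite bond dimension

**Theorem 1.** *For fixed prime $d$ and all $\chi\ge d$,*

$$
f_{\rm tree}(N,\chi)=\Theta\!\left(\frac{\log N}{\log\chi}+\log^*N\right).\tag{6}
$$

*The upper bound is attained by Clifford tree circuits without ancillas.*

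For the upper bound, we let one block size serve several scales. Define

$$
L_0=1,\qquad L_{i+1}=\min\big(2^{L_i},\ 2^{\lfloor\log_2q\rfloor}L_i\big).\tag{7}
$$

A subtree of size between $L_i$ and $L_{i+1}$ consists of at most $\min(q,2^{L_i}/L_i)$ blocks of size $L_i$. By Eq. (3), measuring these blocks gives it efficiency at least $e^{-4}$.

Let $J$ be the first index with $L_J\ge N$. Reaching $N$ takes at most $\log^*N$ steps of the first kind in Eq. (7), and at most $1+\log_2N/\lfloor\log_2q\rfloor$ steps of the second kind. A uniform choice among $L_0,\dots,L_{J-1}$ gives overhead at most $e^4J$. Since $q^2>\chi$, the upper bound follows.

The lower bound comes from a sum rule. Let $\eta_j$ be the mean efficiency of the subtrees with $2^j$ leaves. In Appendix C we prove that, for all sufficiently large $n$, every scheme of bond dimension $\chi$ obeys

$$
\sum_{j=n-\lfloor n/32\rfloor}^{n}\eta_j\ \le\ 7\,\big\lceil\log_2(\chi^2+2)\big\rceil .\tag{8}
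$$

Thus $\Theta(\log N)$ layers share a total efficiency of $O(\log\chi)$. Since $\eta_j\ge1/f$, this gives the first term of Eq. (6). The second follows from Theorem 2 below and $f\ge1$.

The proof compares two copies of a snapshot by swap tests. We design a test that the copies pass when they look unrelated throughout a region. Efficiency on typical Pauli operators can only come from outcomes that pass. At bounded Schmidt rank, an efficient subtree must also fail with appreciable probability. The passing probability therefore drops over the next $O(\log\chi)$ layers. Its total drop is at most 1, which gives the sum rule.

### C. Unlimited bond dimension

**Theorem 2.** *For fixed prime $d$, optimizing over all single-copy measurement schemes gives*

$$
f_{\rm tree}(N,\infty)=\log^*N+O(1).\tag{9}
$$

For the upper bound, take $L_{i+1}=2^{L_i}$ and $r=L_i$, so that each block is measured in a random Clifford basis. Sizes between $L_i$ and $L_{i+1}$ now have efficiency at least $e^{-1/L_i}$. Choosing $i$ with probability proportional to $e^{1/L_i}$ gives

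$$
f\le\sum_{i=0}^{\log^*N-1}e^{1/L_i}\le\log^*N+4 .\tag{10}
$$

The lower bound, derived in Appendix D, shows that coherence between scales improves this classical mixture by at most an additive constant. We recursively build one two-copy observable of norm at most 1. Its expectation collects the efficiencies of $\log^*N-O(1)$ layers, with weights that approach 1 rapidly.

## IV. Arbitrary intervals

For general intervals, bond dimension $d$ already gives the scaling $d^k\,\mathrm{poly}(k)$ at finite $d$. Choose a period $L$ with probability $1/[L(L+1)]$, cut the chain periodically with a uniform offset, and apply the subspace measurement to each block. An interval of length $k$ is exactly one block with probability at least $1/(2k^3)$. Every operator inside it therefore has $\|P\|^2\le6k^3d^k$.

For uniform overhead, one can simply guess one of the $N(N+1)/2$ intervals, which gives $f=O(N^2)$. The next theorem identifies the bond dimension needed to lower this exponent.

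**Theorem 3.** *For fixed prime $d$ there is a constant $C$ such that, for $d\le\chi\le\sqrt N$,*

$$
N^2\,e^{-C\sqrt{\ln N\,\ln(\chi\ln N)}}\ \le\ f_{\rm int}(N,\chi)\ \le\ C\,(N/\chi)^2 .\tag{11}
$$

*Consequently, for $\chi=\chi(N)\ge d$, we have $f_{\rm int}(N,\chi)=N^{2-o(1)}$ if and only if $\chi=N^{o(1)}$.*

For the upper bound, cut each bond independently with probability $\nu=q/N$ and apply the subspace measurement to each block. An interval $A$ is a union of blocks with probability at least $\nu^2$. Given this event, the expected number of blocks in $A$ is at most $1+q$. The expected number of any one length $L$ is at most $2+N\nu^2\le3$. Equation (3) and Jensen's inequality give

$$
\eta(A)\ge\nu^2\exp\Big[-\frac{3(1+q)}q-3\sum_{L\ge1}d^{-L}\Big]\ge e^{-8}\nu^2 .\tag{12}
$$

This suffices because $q>\chi/d$. The last claim of the theorem follows from Eq. (11) and monotonicity in $\chi$.

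The lower bound is derived in Appendix E. At low Schmidt rank, weight on strings inside $A$ forces weight on longer strings with clusters of identity factors just outside both ends of $A$. These clusters mark the endpoints, so different intervals compete for disjoint sets of Pauli operators.

In the networks of Ref. [10], the logarithm of the Schmidt rank grows in proportion to $\ln N$, with a coefficient set by the effective central charge. Theorem 3 gives this growth an operational role. Polynomial overhead does not require it, but any exponent below 2 does.

## V. Conclusion

For tree circuits with qudit wires, the overhead of Ref. [10] can be reduced from exponential to logarithmic, and no further. Wider wires help in proportion to $\log\chi$, until the overhead reaches $\log^*N$. That floor holds for every single-copy measurement.

These results concern all Pauli operators inside a region. They do not bound the cost of full-weight strings alone. The finite-$\chi$ bounds assume a limit on Schmidt rank, and we have not extended them to von Neumann entropy. The optimal constant in Theorem 1 remains open, as does the exact exponent for intervals when $\chi$ is a small power of $N$.

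## Appendix A: Adaptive protocols

We use the standard two-point argument; see Ref. [15] for a general treatment. Suppose a protocol measures $T$ copies one at a time, choosing each scheme from one of our classes according to earlier outcomes. Average the schemes over the rounds and over the histories generated by $\rho_0=I/d^N$. The result is a scheme in the same class, with learning rates $\bar w$.

For $P\ne I$ and $\epsilon\le1/8$, put $H=(P+P^\dagger)/2$ and $\rho_1=(I+4\epsilon H)/d^N$. The expectations of $P$ in the two states differ by at least $2\epsilon$. The likelihood ratio of one outcome is $1+4\epsilon\,\mathrm{Tr}H\sigma$, and $\mathbb E\,\mathrm{Tr}H\sigma=0$.

Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$, the chain rule bounds the relative entropy of the $\rho_0$ record to the $\rho_1$ record by $16T\epsilon^2\bar w(P)$. Estimating $P$ with error below $\epsilon$ and success probability $2/3$ requires total variation distance at least $1/3$. Pinsker's inequality then gives

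$$
T\epsilon^2\ge\frac1{72\,\bar w(P)} .\tag{A1}
$$

So there is a region $A$ and an operator $P\subseteq A$ for which any achieved accuracy $\epsilon\le1/8$ satisfies $T\epsilon^2\ge f\,d^{|A|}/72$, where $f$ is the optimal overhead of the class.

## Appendix B: Spin model for the Pauli learning rate

Take two copies of a random snapshot and measure the swap operator at each site $i$. Call the outcome $s_i=\pm1$, put $s_B=\prod_{i\in B}s_i$, and denote averages by $\langle\cdot\rangle$. Because the snapshots are pure, the product of all the spins is 1. We write $\mathbb E_0$ for the average over independent spins of mean $1/d$.

For a real function $g=\sum_S\hat g(S)s_S$, define a function of Pauli operators by

$$
g^\vee(P)=\sum_S\hat g(S)\,d^{|S|}\,\mathbf 1[P|_S=I].\tag{B1}
$$

The map $g\mapsto g^\vee$ is linear, and it is multiplicative on functions of disjoint sets of spins. The mean of $g^\vee$ over uniformly random $P$ is $\mathbb E_0g$.

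The swap on $B$ equals $d^{-|B|}\sum_{P\subseteq B}P\otimes P^\dagger$, and $s_As_S=s_{A\setminus S}$ for $S\subseteq A$. Hence, if $g$ depends only on spins in $A$, we have the operator identity

$$
s_Ag=d^{-|A|}\sum_{P\subseteq A}g^\vee(P)\,P\otimes P^\dagger .\tag{B2}
$$

Call $g$ *admissible* if $g^\vee\ge0$. For admissible $g$, Eq. (B2) gives

$$
\langle s_Ag\rangle\ge\eta(A)\,\mathbb E_0g .\tag{B3}
$$

The first lemma supplies admissible functions that are also bounded pointwise.

**Lemma 1.** *Let $g_1,\dots,g_m$ depend on disjoint sets of spins, with $|g_b|\le1$, $|g_b^\vee|\le U$ for some $U\ge1$, and $\mathbb E_0g_b=y_0$. Let $\bar g$ be their mean. Let $\phi(y)=\sum_la_ly^l$ be nonnegative on $\mathbb R$ and of degree $p\le m$, and put $\|\phi\|=\sum_l|a_l|$. If $\kappa\ge p^2\|\phi\|U^p/m$, there is an admissible function $\tau$ of these spins with*

$$
0\le\tau\le\phi(\bar g)+2\kappa,\qquad \mathbb E_0\tau=\phi(y_0)+\kappa,\qquad \tau^\vee\le\|\phi\|U^p+\kappa .
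$$

*Proof.* For $x\in[-U,U]^m$, let $e_l(x)$ be the mean of $x_{i_1}\cdots x_{i_l}$ over distinct indices. The same mean over independent indices is $\bar x^l$. Independent indices collide with probability at most $l^2/(2m)$, so $|e_l(x)-\bar x^l|\le l^2U^l/m$. Thus $\Phi=\sum_la_le_l$ satisfies $|\Phi(x)-\phi(\bar x)|\le\kappa$.

Set $\tau=\Phi(g_1,\dots,g_m)+\kappa$. Since $\Phi$ is multilinear, $\tau^\vee=\Phi(g_1^\vee,\dots,g_m^\vee)+\kappa$ and $\mathbb E_0\tau=\phi(y_0)+\kappa$. The inequalities follow from $\phi\ge0$ and $|\Phi|\le\|\phi\|U^p$. ∎

The second lemma is the only place where the bond dimension enters.

**Lemma 2.** *Let $\sigma$ be pure, with Schmidt rank at most $\varrho$ between $R$ and its complement. For $P\subseteq R$, put $M_P=\mathrm{Tr}_R(P\sigma)$. Then $|\mathrm{Tr}\,P\sigma|^2\le\varrho\,\mathrm{Tr}\,M_PM_P^\dagger$.*

*Proof.* The range of $M_P$ lies in the span of the Schmidt vectors, so its rank is at most $\varrho$. Its trace is $\mathrm{Tr}\,P\sigma$. Apply the Cauchy–Schwarz inequality to its singular values. ∎

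## Appendix C: Derivation of the sum rule

Put $h=\lfloor n/32\rfloor$ and $\Delta=\lceil\log_2(\chi^2+2)\rceil$. If $h\le6\Delta$, Eq. (8) follows from $\eta_j\le1$. We therefore assume $h>6\Delta$, so that $\chi^2\le2^{h/6}$.

### 1. The test function

Let $\ell$ be the largest power of two for which $D=d^\ell\le N^{1/8}$. Then $D^2>N^{1/8}$. Call the subtrees of size $\ell$ *cells*, and those of size $2^{n-2h}$ *windows*. There are at most $N^{1/16}$ windows, and each contains $m\ge N^{13/16}$ cells. For a union of cells $B$, let $Y_B$ be the mean of $s_b$ over its cells $b$.

In each window $v$, apply Lemma 1 with

$$
g_b=s_b,\quad U=D,\quad y_0=1/D,\quad\phi(y)=(1-y^2)^2,\quad\kappa=64N^{-5/16}.
$$

Divide the result by $1+2\kappa$ and call it $\tau_v$. For large $N$ we have $\kappa\le1/2$. Since $1-\phi(y)\ge y^2$ on $[-1,1]$,

$$
0\le\tau_v\le1-\tfrac12Y_v^2,\qquad \mathbb E_0\tau_v\ge1-2D^{-2}-\kappa .\tag{C1}
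$$

For a union of windows $B$, put $\tau_B=\prod_{v\subseteq B}\tau_v$. This function is admissible and takes values in $[0,1]$. For large $N$,

$$
\mathbb E_0\tau_B\ge1-N^{1/16}\big(2N^{-1/8}+\kappa\big)\ge\tfrac12 .
$$

Equation (B3) therefore gives

$$
\eta(B)\le2\langle s_B\tau_B\rangle .\tag{C2}
$$

Now let $B$ be a subtree with at least $2^{n-h}$ leaves, and put $\delta=2^{-h/3}$. It contains at least $2^h$ windows, so Eq. (C1) and convexity give $\tau_B\le\exp(-2^{h-1}Y_B^2)$. If $Y_B>\delta$, then $\tau_B\le e^{-1/(2\delta)}\le\delta$. Since $Y_B\le1$, every spin configuration satisfies

$$
Y_B\le\delta+1-\tau_B .\tag{C3}
$$

### 2. The effect of the bond dimension

Let $C$ be the complement of $B$, let $g$ be an admissible function of the spins in $C$, and let $b\subset B$ be a cell. Purity gives $s_B=s_C$ and $s_b=s_Cs_{B\setminus b}$. With $M_P=\mathrm{Tr}_{C\cup b}(P\sigma)$, Eq. (B2) yields

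$$
\langle g\,s_B\rangle=d^{-|C|}\sum_{P\subseteq C}g^\vee(P)\,w(P),\qquad
\langle g\,s_b\rangle=d^{-|C|}\sum_{P\subseteq C}g^\vee(P)\,\mathbb E\,\mathrm{Tr}\,M_PM_P^\dagger .
$$

The reduced snapshots on $C$ and on $b$ each have rank at most $\chi$, so the one on $C\cup b$ has rank at most $\chi^2$. Lemma 2 gives $\langle gs_B\rangle\le\chi^2\langle gs_b\rangle$. Averaging over $b$,

$$
\langle g\,s_B\rangle\le\chi^2\langle g\,Y_B\rangle .\tag{C4}
$$

### 3. Summation over layers

Fix $j$ with $n-h\le j\le n-\Delta$. Let $A$ be a subtree of size $2^{j+\Delta}$, and let $B$ range over its $K=2^\Delta$ subtrees of size $2^j$. Put

$$
u_B=\tau_{A\setminus B}(1-\tau_B)=\tau_{A\setminus B}-\tau_A\ge0 .
$$

We have $\tau_B=\tau_{A\setminus B}+(\tau_B-\tau_A)-u_B$ and $\tau_B\ge\tau_A$. Hence

$$
s_B\tau_B\le s_B\tau_{A\setminus B}+(\tau_B-\tau_A)+u_B .
$$

Apply Eq. (C4) with $g=\tau_{A\setminus B}$, and then Eq. (C3). This gives

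$$
\langle s_B\tau_B\rangle\le\chi^2\delta+\langle\tau_B-\tau_A\rangle+(\chi^2+1)\langle u_B\rangle .\tag{C5}
$$

For fixed spins, consider $K$ independent trials with success probabilities $\tau_B$. The sum $\sum_Bu_B$ is the probability that exactly one trial fails. The sum $\sum_B(\tau_B-\tau_A)$ is the expected number of successes, counted only when some trial fails. Therefore

$$
(K-1)\sum_Bu_B\le\sum_B(\tau_B-\tau_A).
$$

Let $t_j\in[0,1]$ be the mean of $\langle\tau_B\rangle$ over all subtrees of size $2^j$. Since $K-1\ge\chi^2+1$, averaging Eq. (C5) and using Eq. (C2) gives

$$
\eta_j\le2\chi^2\delta+4(t_j-t_{j+\Delta}).\tag{C6}
$$

The differences $t_j-t_{j+\Delta}$ telescope to at most $\Delta$. The top $\Delta$ layers, which Eq. (C6) does not cover, contribute at most $\Delta$. The sum in Eq. (8) is thus at most $5\Delta+2h\,2^{-h/6}$, which is below $7\Delta$ for large $n$. ∎

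## Appendix D: Derivation of the iterated-logarithm bound

Consider any scheme with overhead $f$ on subtrees. Let $k_0\ge16$ be a sufficiently large power of two, depending only on $d$, and put $k_i=2^{k_{i-1}^5}$. We may assume $N\ge k_0$. For every subtree $A$ of size $k_i\le N$, we construct a function $G_A$ of its spins with

$$
|G_A|\le1,\qquad\mathbb E_0G_A=0,\qquad\langle G_A\rangle\ge\gamma_i/f,\tag{D1}
$$

where $\gamma_0=0$ and $\gamma_i=(\gamma_{i-1}+1)/(1+4/k_{i-1})$. For $i=0$, take $G_A=0$.

For the inductive step, write $k=k_{i-1}$ and divide $A$ into $m=2^{k^5}/k$ subtrees $B$ of size $k$. Let $\bar G$ be the mean of their functions $G_B$. Every coefficient $\hat G_B(S)$ has modulus at most 1, so $|G_B^\vee|\le U=(d+1)^k$.

Apply Lemma 1 with $g_b=G_B$, $\phi(y)=(1-y^2)^{2k^3}$, $p=4k^3$ and $\kappa=1/k$. The hypothesis holds for large $k_0$, because $p^2\|\phi\|U^p=2^{O(k^4)}$. We obtain an admissible $\tau$ with

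$$
0\le\tau\le\phi(\bar G)+2/k,\qquad\mathbb E_0\tau=1+1/k .
$$

Let $c=\mathbb E_0[s_A\tau]=d^{-|A|}\tau^\vee(I)$. Since $d^{|A|}\ge m$, the last bound in Lemma 1 gives $0\le c\le\kappa/p^2+\kappa/m\le1/k$. Define

$$
G_A=\frac{\bar G+s_A\tau-c}{1+4/k}.\tag{D2}
$$

By construction, $\mathbb E_0G_A=0$. For $1/k\le|y|\le1$ we have $\phi(y)\le e^{-2k}\le1/k$. It follows that $|y|+\phi(y)\le1+1/k$ throughout $[-1,1]$, and hence $|G_A|\le1$.

Subtracting $c$ removes exactly the identity term from Eq. (B2). Thus

$$
\langle s_A\tau-c\rangle=d^{-|A|}\sum_{I\ne P\subseteq A}\tau^\vee(P)\,w(P)\ \ge\ \eta(A)\big(\mathbb E_0\tau-d^{-|A|}c\big)\ \ge\ \frac1f .
$$

This completes the induction.

Let $J$ be the largest index with $k_J\le N$. Equation (D1) implies

$$
f\ge\gamma_J=\sum_{i=1}^J\prod_{l=i}^J\frac1{1+4/k_{l-1}}\ge\sum_{i=1}^J\Big(1-\frac8{k_{i-1}}\Big)\ge J-1 .
$$

Finally, the numbers $a_i=k_i^6$ satisfy $a_i\le2^{a_{i-1}}$, and $N<a_{J+1}$. Hence $\log^*N\le J+1+\log^*a_0$, and $f\ge\log^*N-O(1)$. ∎

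## Appendix E: Derivation of the interval bound

Put $\Lambda=\ln(\chi\ln N)$ and $\xi=\sqrt{\Lambda\ln N}$. Because $f\ge1$, we may enlarge $C$ and assume that $N$ is large and $\xi\le\frac1{10}\ln N$. Then $\Lambda\le\xi$.

Since the snapshots are pure, $\pi(P)=d^{-N}w(P)$ is a probability distribution on Pauli operators. For a region $R$ and $Q\subseteq R$, Parseval's identity gives

$$
\pi(P|_R=Q)=d^{-|R|}\,\mathbb E\,\mathrm{Tr}\,M_QM_Q^\dagger,\qquad M_Q=\mathrm{Tr}_R(Q\sigma).
$$

A union $R$ of $a$ intervals cuts at most $2a$ bonds of a matrix product state, so its Schmidt rank is at most $\chi^{2a}$. Using Lemma 2, and the fact that $M_I$ is a density matrix,

$$
\pi(P|_R=Q)\ge d^{-|R|}\chi^{-2a}\,w(Q),\qquad\pi(P|_R=I)\le d^{-|R|}.\tag{E1}
$$

Set $\ell=\lceil\xi/\ln d\rceil$, $D=d^\ell$ and $p=\lceil\ln(2N)/\ln D\rceil$. For large $N$ we have $p\le\log_2(2N)\le D$. A *cell* is now a run of $\ell$ sites, and a *window* is a run of $D$ cells. Place consecutive windows, labelled $-J,\dots,J$, on the chain, with $J=\lfloor N/(3D\ell)\rfloor\ge Ne^{-O(\xi)}$.

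Let $n_v(P)$ be the number of cells of window $v$ on which $P$ is the identity. Call the window *marked* if $n_v\ge p$. A uniformly random Pauli operator marks a given window with probability at most $\binom DpD^{-2p}\le1/(2N)$.

For $u<0<v$, let $A_{uv}$ be the union of the windows strictly between $u$ and $v$. At least half of the Pauli operators on $A_{uv}$ mark none of its windows. Define

$$
Z_{uv}=\binom{n_u}p\binom{n_v}p\,\mathbf 1[\text{no window in }A_{uv}\text{ is marked}].
$$

Expand each binomial coefficient as a sum over choices of $p$ cells. Apply Eq. (E1) with $R$ equal to $A_{uv}$ together with the $2p$ chosen cells, so that $a\le2p+1$. Sum over the operators $Q$ that are the identity on those cells and mark no window of $A_{uv}$. This gives

$$
\mathbb E_\pi Z_{uv}\ge\tfrac12\binom Dp^2D^{-2p}\chi^{-4p-2}\,\eta(A_{uv})\ge\frac1{2f\,p^{2p}\chi^{4p+2}} .\tag{E2}
$$

For each $P$, at most one $Z_{uv}$ is nonzero, because $u$ and $v$ must be the marked windows nearest to window 0. Hence $\sum_{u,v}Z_{uv}\le n_*^{2p}$, where $n_*=\max_vn_v$.

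The second bound in Eq. (E1) gives $\mathbb E_\pi\binom{n_v}l\le\binom DlD^{-l}\le1/l!$. Summing over $l$ gives $\mathbb E_\pi2^{n_v}\le e$, and so $\mathbb E_\pi2^{n_*}\le eN$.

Put $t=3\log_2(2N)\ge3p$. For $x>t$ we have $(x/t)^{2p}\le e^{2(x-t)/3}\le2^{x-t}$. Therefore

$$
\mathbb E_\pi n_*^{2p}\le t^{2p}\big(1+2^{-t}\,\mathbb E_\pi2^{n_*}\big)\le2t^{2p}.\tag{E3}
$$

Summing Eq. (E2) over the $J^2$ pairs $(u,v)$ and using Eq. (E3), we find

$$
f\ge\frac{J^2}{4\,(t\chi)^{4p+2}} .
$$

Here $(4p+2)\ln(t\chi)=O(\Lambda+\Lambda\ln N/\xi)=O(\xi)$. Hence $f\ge N^2e^{-O(\xi)}$, which is the lower bound in Eq. (11). ∎
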